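\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the power bound for kernel based\\[3pt]
signal detection in a regression model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

{\bf Abstract.} \citet{bui} gave a non-asymptotic condition under which a
kernel based test detects a nonzero regression function when the noise
variance is unknown. We prove this theorem with two applications of
Markov's inequality, one under the null hypothesis and one under the
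alternative. No concentration inequality is quoted, and neither error
probability is split into parts. The proof gives smaller, explicit
constants and a bound valid for every even sample size. We also deduce
the corresponding results for aggregated tests.

\section{Introduction}

Let $n\geq2$ be even and let $\sigma>0$ be unknown. The data are the pairs
$(X_i,Y_i)$ and the variables $Y_i'$, where
\[
Y_i=f(X_i)+\sigma\epsilon_i,\qquad
Y_i'=f(i/n)+\sigma\epsilon_i',\qquad i=1,\dots,n.
\]
The $X_i$ have a common bounded density $\nu$ on a measurable set $E$, with
$[0,1]\subset E\subset\R$. The $\epsilon_i$ and $\epsilon_i'$ are standard
Gaussian, and all the $X_i$, $\epsilon_i$, $\epsilon_i'$ are independent.
The function $f$ is measurable and $\|f\|_\infty=\sup_E|f|$ is finite.
The problem is to test
\[
(H_0):\ f=0\qquad\text{against}\qquad(H_1):\ f\neq0.
\]

For a fixed design, \citet{bhl} treat such problems by aggregating Fisher
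tests. \citet{flr} aggregate kernel based tests to compare two Poisson
processes. They handle the random critical value by passing to one of its
own quantiles. \citet{kbw} build their two moments method for permutation
tests on the same device. That method costs a factor $\alpha^{-1/2}$ at
level $\alpha$, and they use additional concentration inequalities to
obtain a logarithm. A survey of later kernel tests is given by
\citet{schrab}.

\citet{bui} adapts the approach of \citet{flr} to the model above. The main
result, Theorem~2.2 there, is a bias--variance condition on $f$ under which
the second kind error is at most $\beta$. All the separation rates of that
paper are derived from it. Its proof, the only one we know, bounds five
exceptional events. Two of them share the level $\alpha$. They are treated
by a Gaussian chaos inequality from \citet{dlpg} and a chi-square lower
tail bound from \citet{birge}. The other three share $\beta$. They concern
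the numerator of the statistic, the random critical value and the variance
estimator, the last requiring Cochran's theorem and a noncentral chi-square
upper tail bound.

In the proof given here, the numerator and the denominator never receive
separate tail bounds.
\begin{itemize}
\item Under $(H_0)$, the statistic exceeds a threshold exactly when one
Gaussian quadratic form is positive. The Laplace transform of this form is
an explicit product, which we need at a single point.
\item Under $(H_1)$, acceptance forces the fluctuation of the numerator plus
the random threshold to be at least the signal. We bound the second moment
of this sum. The variance estimator need not concentrate: it is enough
that its root mean square is at most $\sqrt3$ times its mean.
\end{itemize}
The only Gaussian facts used are rotation invariance, the fourth moment
and the formula $\E e^{tg^2/2}=(1-t)^{-1/2}$ for $t<1$ and $g$ standard
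Gaussian.

The individual tools are classical. Diagonalizing a Gaussian quadratic form
and bounding its Laplace transform is standard; see \citet{lm}, and
\citet{ziemann}, who also exploits a vanishing trace. For Fisher variables,
a quantile bound of the same exponential shape as ours appears in
\citet{bhl}. The variance computation goes back to \citet{hoeffding}. Both
it and the final polarization step also occur in \citet{bui}, following
\citet{flr}. The simplification lies in the treatment of the critical value
and of the variance estimator.

Section~\ref{single} defines the test and states the theorem.
Sections~\ref{examples} and~\ref{aggregated} give its consequences for
particular kernels and for aggregated tests. The whole proof of the theorem
is in Appendices~\ref{appA} and~\ref{appB}. The other appendices concern
only the consequences.

\section{The test associated with one kernel.}\label{single}

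\subsection{The statistic and its critical value.}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product
and the norm of $\mathbb L^2(E,d\nu)$. Let $K:E^2\to\R$ be symmetric and
measurable, with
\[
\int_{E^2}K^2(x,y)\,d\nu(x)\,d\nu(y)\leq C_K<\infty,
\]
and put $K[f](x)=\int_EK(x,y)f(y)\,d\nu(y)$. With $N=n(n-1)$, define
\[
T_K=\frac1N\sum_{i\neq j}K(X_i,X_j)Y_iY_j,\qquad
\hat\sigma_n^2=\frac1n\sum_{i=1}^{n/2}(Y'_{2i-1}-Y'_{2i})^2,\qquad
V_K=\frac{T_K}{\hat\sigma_n^2}.
\]
Let $V_K^{(0)}$ be the same ratio computed from $(\epsilon,\epsilon')$
instead of $(Y,Y')$. Let $q^{(X)}_{K,1-\alpha}$ be its $(1-\alpha)$ quantile
given $X=(X_1,\dots,X_n)$. The test of \citet{bui} is
\[
\Phi_{K,\alpha}=\one\{V_K>q^{(X)}_{K,1-\alpha}\}.
\]

\subsection{Level and power.}

Under $(H_0)$ we have $V_K=V_K^{(0)}$, so the test has level $\alpha$. To
describe its power, set
\begin{gather*}
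\theta=\E T_K=\langle K[f],f\rangle,\qquad
M=\|f\|_\infty^2+\sigma^2,\qquad
\tau_n(\alpha)=n\big[(2/\alpha)^{4/n}-1\big],\\
s^2=\E\hat\sigma_n^2=\sigma^2+a^2,\qquad\text{where}\quad
a^2=\frac1n\sum_{i=1}^{n/2}
\Big[f\Big(\frac{2i-1}n\Big)-f\Big(\frac{2i}n\Big)\Big]^2.
\end{gather*}

\begin{proposition}\label{prop}
Let $\alpha\in(0,1)$. If $\theta>0$, then
$\Prob_f(\Phi_{K,\alpha}=0)\leq\Delta^2/\theta^2$, where
\[
\Delta=2\|K[f]\|\sqrt{\frac Mn}
+\big(\tau_n(\alpha)s^2+\sqrt2M\big)\sqrt{\frac{C_K}N}.
\]
\end{proposition}

In terms of $\|f\|$, this gives the main theorem.

\begin{thm}\label{main}
Let $\alpha,\beta\in(0,1)$. For every even $n\geq2$, the condition
\begin{equation}\label{new}
\|f\|^2\geq\|f-K[f]\|^2+\frac{4M}{n\beta}
+2\big(\tau_n(\alpha)s^2+\sqrt2M\big)\sqrt{\frac{C_K}{N\beta}}
\end{equation}
implies $\Prob_f(\Phi_{K,\alpha}=0)\leq\beta$. In particular, if
$n\geq32\ln(2/\alpha)$ and $\kappa\geq11/5$, the same conclusion follows from
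\begin{equation}\label{old}
\|f\|^2\geq\|f-K[f]\|^2+\frac{16M}{n\beta}
+4\big(\kappa D_{n,\beta}\ln(2/\alpha)+\sqrt2M\big)\sqrt{\frac{C_K}{N\beta}},
\end{equation}
where
\[
D_{n,\beta}=\sigma^2+a^2
+\frac{4\sigma^2}n\sqrt{\Big(\frac n2+\frac{na^2}{\sigma^2}\Big)\ln\frac2\beta}
+\frac{4\sigma^2}n\ln\frac2\beta.
\]
\end{thm}

\textit{Comments.} The second assertion is Theorem~2.2 of \citet{bui}. There
$\kappa$ is an unspecified absolute constant such that
$\E\exp(|Z|/(\kappa\gamma))\leq2$ whenever
$Z=\sum_{i\neq j}x_{ij}\epsilon_i\epsilon_j$ and
$\gamma^2=\sum_{i\neq j}x_{ij}^2$. Every such constant exceeds $11/5$, so
nothing is lost in the value of $\kappa$. Indeed, when all $x_{ij}=1$ and
$n\to\infty$, the ratio $Z/\gamma$ tends in law to $g^2-1$, and Fatou's lemma
gives $\liminf\E\exp(5|Z|/(11\gamma))\geq\sqrt{11}\,e^{-5/11}>2$.

\section{Projection and Gaussian kernels.}\label{examples}

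Let $\delta,R,R'>0$ and assume $\|f\|_\infty\leq R'$. We consider two
families of kernels $(K_j)_{j\geq0}$.
\begin{itemize}
\item[(P)] The design is uniform on $E=[0,1]$, and $K_j$ is the kernel of the
projection onto the first $2^j$ Haar functions. The Haar coefficients of $f$
satisfy the Besov condition
$\sum_k\langle f,\phi_{l,k}\rangle^2\leq R^22^{-2l\delta}$ at each level
$l\geq0$.
\item[(G)] Here $E=\R$ and $K_j(x,y)=k_h(x-y)$, where $k_h$ is the
$\mathcal N(0,h^2)$ density and $h=2^{-j}$. The function
$f\in\mathbb L^1(\R)\cap\mathbb L^2(\R)$ satisfies the Sobolev condition
$\int|u|^{2\delta}|\hat f(u)|^2du\leq2\pi R^2$, where
$\hat f(u)=\int f(x)e^{iux}dx$. Moreover $\nu\geq c>0$ on $\{f\neq0\}$.
\end{itemize}
From now on, $C$ denotes a constant that depends only on
$\beta,\sigma,\delta,R,R'$, and also on $c$ and $\|\nu\|_\infty$ in case (G).
A constant $C_\alpha$ may in addition depend on $\alpha$.

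\begin{corollary}\label{rates}
In both cases, $\Prob_f(\Phi_{K_j,\alpha}=0)\leq\beta$ provided that
\[
\|f\|^2\geq C\Big(2^{-2j\delta}+\tau_n(\alpha)\frac{2^{j/2}}n\Big).
\]
For $j=\lfloor\log_2n^{2/(4\delta+1)}\rfloor$, it therefore suffices that
$\|f\|^2\geq C_\alpha n^{-4\delta/(4\delta+1)}$.
\end{corollary}

\textit{Comments.} These are the rates stated in Section~3 of \citet{bui}.
The lower bound on $\nu$ in (G) is not stated there. However, the Fourier
computation in that paper replaces $K[f]=k_h*(f\nu)$ by the Lebesgue
convolution $k_h*f$, which is valid when $\nu=1$ on $\{f\neq0\}$. Our
hypothesis includes that case. We claim no Sobolev rate for arbitrary $\nu$.

\section{Aggregation over a collection of kernels.}\label{aggregated}

\subsection{Level and power of the aggregated test.}

Let $(K_m)_{m\in\mathcal M}$ be a finite or countable collection of kernels,
with positive weights satisfying $\sum_me^{-w_m}\leq1$. Put
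\[
G(u)=\Prob\Big(\exists m:\ V^{(0)}_{K_m}>q^{(X)}_{K_m,1-ue^{-w_m}}\Bigm|X\Big),
\qquad u_\alpha=\sup\{u>0:\ G(u)\leq\alpha\}.
\]
The aggregated test $\Phi_\alpha$ rejects when
$V_{K_m}>q^{(X)}_{K_m,1-u_\alpha e^{-w_m}}$ for some $m$. Quantiles of
nonpositive order are taken to be $-\infty$. If $K_m(X_i,X_j)=0$ for all
$i\neq j$, the single test based on $K_m$ cannot reject, and this kernel is
left out. If no kernel remains, $\Phi_\alpha=0$.

\begin{thm}\label{agg}
The test $\Phi_\alpha$ has level $\alpha$, and
\[
\Prob_f(\Phi_\alpha=0)\leq
\inf_{m\in\mathcal M}\Prob_f(\Phi_{K_m,\alpha e^{-w_m}}=0).
\]
Hence $\Prob_f(\Phi_\alpha=0)\leq\beta$ if, for some $m$, condition
\eqref{new} holds with $K_m$ and $\alpha e^{-w_m}$ in place of $K$ and
$\alpha$.
\end{thm}

\textit{Comments.} The first sentence is Theorem~4.1 of \citet{bui}, and its
proof is the usual comparison with Bonferroni's correction. For indices with
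$n\geq32(\ln(2/\alpha)+w_m)$, one may use \eqref{old} with
$\ln(2/\alpha)+w_m$ in place of $\ln(2/\alpha)$. The oracle conditions of
that paper are stated without this restriction on $w_m$.
Appendix~\ref{appE} shows that some restriction is needed. The form with
$\tau_n$ holds for all weights.

\subsection{Adaptive rates.}

\begin{corollary}\label{adapt}
In case (P) or (G), let $\ln\ln n\geq1$. Suppose that the collection contains
the kernels $K_j$ for $1\leq j\leq\lceil2\log_2n\rceil$, with weights
$w_j\leq2\ln(j+1)+1$. Then $\Prob_f(\Phi_\alpha=0)\leq\beta$ provided that
\[
\|f\|^2\geq C_\alpha\Big(\frac{\ln\ln n}n\Big)^{4\delta/(4\delta+1)}.
\]
\end{corollary}

\textit{Comments.} The test does not depend on $\delta$. Both collections
used for adaptation in \citet{bui} meet these requirements.

\begin{appendices}

\section{Proof of Proposition \ref{prop}.}\label{appA}

Write $\tau=\tau_n(\alpha)$. Let $A$ be the symmetric matrix with zero
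diagonal and entries $A_{ij}=K(X_i,X_j)/N$ for $i\neq j$. Put
$\rho=(\sum_{i,j}A_{ij}^2)^{1/2}$, so that $\E\rho^2\leq C_K/N$.

\medskip
\noindent\textit{The critical value.} We show that, for every $X$,
\begin{equation}\label{quantile}
q^{(X)}_{K,1-\alpha}\leq\tau\rho/\sqrt3.
\end{equation}
Fix $X$. If $\rho=0$, both sides vanish. Otherwise the eigenvalues $b_i$ of
$\sqrt3A/(2\rho)$ satisfy $\sum b_i=0$ and $\sum b_i^2=3/4$. Thus $|b_i|<1$
and $\prod(1+b_i)\leq e^{\sum b_i}=1$, whence
\[
\prod_i(1-b_i)\geq\prod_i(1-b_i^2)\geq1-\sum_ib_i^2=\frac14.
\]
Diagonalizing $A$ gives
\[
V_K^{(0)}=\frac{\rho}{\sqrt3}\cdot\frac{n\sum_ib_ig_i^2}{W},\qquad
W=\sum_{i=1}^{n/2}\Big(\frac{\epsilon'_{2i-1}-\epsilon'_{2i}}{\sqrt2}\Big)^2,
\]
where the $g_i$ are independent standard Gaussian variables, independent of
$\epsilon'$. By Markov's inequality,
\begin{align*}
\Prob\big(V_K^{(0)}>\tau\rho/\sqrt3\bigm|X\big)
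&\leq\E\Big[\exp\Big(\frac12\sum_ib_ig_i^2-\frac{\tau W}{2n}\Big)\Bigm|X\Big]\\
&=\prod_i(1-b_i)^{-1/2}\cdot\Big(1+\frac\tau n\Big)^{-n/4}
\leq2\cdot\frac\alpha2.
\end{align*}
This proves \eqref{quantile}.

\medskip
\noindent\textit{The second kind error.} By \eqref{quantile}, acceptance
implies $T_K\leq\tau\rho\hat\sigma_n^2/\sqrt3$, that is,
\[
U:=(\theta-T_K)+\tau\rho\hat\sigma_n^2/\sqrt3\ \geq\ \theta.
\]
Markov's inequality gives $\Prob_f(\Phi_{K,\alpha}=0)\leq\E U^2/\theta^2$.
Writing $\|Z\|_{\Prob}=(\E Z^2)^{1/2}$, it remains to check that
$\|U\|_{\Prob}\leq\Delta$. We bound the two terms of $U$ in turn.

Put $H_{ij}=K(X_i,X_j)Y_iY_j$. Since $\E[Y_i^2\mid X_i]\leq M$,
\[
\operatorname{Var}H_{12}\leq\E H_{12}^2\leq M^2C_K,\qquad
\operatorname{Cov}(H_{12},H_{13})
=\E\big[Y_1^2K[f](X_1)^2\big]-\theta^2\leq M\|K[f]\|^2.
\]
Each of the $N$ ordered pairs $(i,j)$ shares both indices with $2$ ordered
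pairs and exactly one index with $4(n-2)$. Disjoint pairs give independent
terms. Therefore
\begin{equation}\label{first}
\|\theta-T_K\|_{\Prob}
\leq\Big(\frac{4(n-2)M\|K[f]\|^2+2M^2C_K}N\Big)^{1/2}
\leq2\|K[f]\|\sqrt{\frac Mn}+\sqrt2M\sqrt{\frac{C_K}N}.
\end{equation}

A Gaussian variable $Z$ with mean $\mu$ and variance $v$ satisfies
$\E Z^4=\mu^4+6\mu^2v+3v^2\leq3(\E Z^2)^2$, that is,
$\|Z^2\|_{\Prob}\leq\sqrt3\,\E Z^2$. As $\hat\sigma_n^2$ is a sum of squares
of Gaussian variables, the triangle inequality gives
$\|\hat\sigma_n^2\|_{\Prob}\leq\sqrt3\,s^2$. Since $\rho$ and
$\hat\sigma_n^2$ are independent,
\begin{equation}\label{second}
\big\|\tau\rho\hat\sigma_n^2/\sqrt3\big\|_{\Prob}\leq\tau s^2\sqrt{C_K/N}.
\end{equation}
The bounds \eqref{first} and \eqref{second} add up to $\Delta$. \qed

\section{Proof of Theorem \ref{main}.}\label{appB}

By polarization, \eqref{new} and the inequality $x^2+y^2\geq2xy$,
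\begin{align*}
2\theta&=\|K[f]\|^2+\|f\|^2-\|f-K[f]\|^2\\
&\geq\|K[f]\|^2+\frac{4M}{n\beta}
+2\big(\tau_n(\alpha)s^2+\sqrt2M\big)\sqrt{\frac{C_K}{N\beta}}
\ \geq\ \frac{2\Delta}{\sqrt\beta}.
\end{align*}
As $M>0$, this also shows that $\theta>0$. Proposition~\ref{prop} now gives
the first assertion.

If $n\geq32\ln(2/\alpha)$, then $x=4\ln(2/\alpha)/n\leq1/8$. By convexity,
$e^x-1\leq8(e^{1/8}-1)x\leq1.1\,x$. Hence
$\tau_n(\alpha)=n(e^x-1)\leq2\kappa\ln(2/\alpha)$. Since also
$s^2\leq D_{n,\beta}$, condition \eqref{old} implies \eqref{new}. \qed

\section{Proof of Corollary \ref{rates}.}

We have $M\leq\sigma^2+R'^2$, $s^2\leq\sigma^2+2R'^2$ and $N\geq n^2/2$. With
$L=\ln(2/\alpha)$, we also have
\begin{equation}\label{tau}
1\leq4L\leq\tau_n(\alpha)\leq4Le^{4L/n}.
\end{equation}
In particular, the second assertion of the corollary follows from the first.

In case (P), we can take $C_K=2^j$, and
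$\|f-K_j[f]\|^2\leq R^2\sum_{l\geq j}2^{-2l\delta}\leq C2^{-2j\delta}$.
Theorem~\ref{main} gives the result.

In case (G), we can take $C_K=\|\nu\|_\infty/h$. Put $p=f\nu$, so that
$K_j[f]=k_h*p$. By Plancherel's formula,
\[
\theta=\frac1{2\pi}\int e^{-h^2u^2/2}|\hat p(u)|^2du,\qquad
\|K_j[f]\|^2\leq\frac{\|\nu\|_\infty}{2\pi}\int e^{-h^2u^2}|\hat p(u)|^2du
\leq\|\nu\|_\infty\theta.
\]
Thus $\Delta\leq C\sqrt{\theta/n}+C\tau_n(\alpha)/(n\sqrt h)$. By
Proposition~\ref{prop}, it suffices that
$\theta\geq C\tau_n(\alpha)/(n\sqrt h)$ with $C$ large enough.

To bound $\theta$ from below, split the integral
$\|f\|^2=(2\pi)^{-1}\int\hat f\,\overline{\hat p}$ at $|u|=1/h$ and apply the
Cauchy--Schwarz inequality to each part. With $\|\cdot\|_2$ the norm for the
Lebesgue measure, we get
\[
\|f\|^2\leq e^{1/4}\|f\|_2\sqrt\theta+Rh^\delta\|p\|_2
\leq\|f\|\Big(e^{1/4}\sqrt{\theta/c}+Rh^\delta\|\nu\|_\infty^{1/2}\Big).
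\]
Hence $\|f\|^2\leq C(\theta+h^{2\delta})$, and the result follows. \qed

\section{Proof of Theorem \ref{agg} and Corollary \ref{adapt}.}

Fix $X$. If no kernel is retained, none of the tests rejects. Otherwise, for
each retained kernel, $V^{(0)}_{K_m}$ has no atoms, since it is a nonzero
Gaussian quadratic form divided by an independent positive variable. The
$m$th event in the definition of $G(u)$ therefore has probability
$\min(1,ue^{-w_m})$, and it increases with $u$. The union bound gives
\[
G(u)\leq u,\qquad0\leq G(v)-G(u)\leq v-u\qquad(0<u\leq v).
\]
Thus $G$ is continuous, so $G(u_\alpha)\leq\alpha$, which proves the level.
Also $u_\alpha\geq\alpha$, so $\Phi_\alpha\geq\Phi_{K_m,\alpha e^{-w_m}}$ for
every $m$. This proves Theorem~\ref{agg}.

For the corollary, take
$j=\big\lceil\frac2{4\delta+1}\log_2(n/\ln\ln n)\big\rceil$, which lies
between $1$ and $\lceil2\log_2n\rceil$. Then
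$\ln(2/\alpha)+w_j\leq C_\alpha\ln\ln n$, so \eqref{tau} gives
$\tau_n(\alpha e^{-w_j})\leq C_\alpha\ln\ln n$. Moreover,
\[
2^{-2j\delta}+\frac{2^{j/2}\ln\ln n}n
\leq(1+\sqrt2)\Big(\frac{\ln\ln n}n\Big)^{4\delta/(4\delta+1)}.
\]
Apply Corollary~\ref{rates} at level $\alpha e^{-w_j}$, and then
Theorem~\ref{agg}. \qed

\section{Why large weights cannot enter linearly.}\label{appE}

Take a uniform design on $[0,1]$, $\sigma=1$ and $\alpha=\beta=1/4$. For
$m=1,2$, let $K_m(x,y)=\phi_m(x)\phi_m(y)$, with
$\phi_1=\sqrt2\,\one_{[0,1/2]}$ and $\phi_2=\sqrt2\,\one_{(1/2,1]}$. Let
$w_1=\ln2$, $w_2=w\geq1$ and $f=\sqrt w\,\phi_2$. Given $\kappa$, fix a
sufficiently large $n$ divisible by $4$. Then $a=0$, and \eqref{old} holds
for $K_2$ and every $w\geq1$, with $\ln(2/\alpha)+w$ in place of
$\ln(2/\alpha)$. Indeed, its left side is $w$ and its right side is $O(w/n)$.

Outside an event of probability $(n+1)2^{-n}$, the kernel $K_1$ is retained.
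Then $u_\alpha\leq2\alpha$, and $K_1$ causes rejection with conditional
probability at most $\alpha$, because $V_{K_1}=V_{K_1}^{(0)}$. If $K_2$ is
also retained, its matrix $A$ is nonzero with trace zero, so it has a
positive eigenvalue. Hence, for $t\geq1$,
\[
\Prob(V^{(0)}_{K_2}>t\mid X)\geq
\Prob(\epsilon^\top A\epsilon>1\mid X)\,\Prob(2W/n<1/t)\geq c_Xt^{-n/4}
\]
with $c_X>0$. The critical value for $K_2$ thus grows at least like
$e^{4w/n}$ as $w\to\infty$, whereas $V_{K_2}=O(w)$ almost surely. The upper
limit of the power is at most $1/4+(n+1)2^{-n}$, which is less than $1-\beta$.

\end{appendices}

\end{document}
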